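# RANKING AND SELECTION UNDER INPUT UNCERTAINTY: THE OPTIMAL ERROR EXPONENT WHEN SIMULATION INPUTS CAN BE CHOSEN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When one budget $T$ pays for both input data and simulation runs, how fast can the probability of false selection decay, and how should the budget be split? We study simulators whose output is an unknown integrable function of an input that the user may set. The input model is an exponential family on a compact polytope. No consistent procedure has an error exponent above $I/c_1$, where $c_1$ is the price of an observation and $I$ is the Kullback–Leibler distance to the parameters that change the best system. We show that, barring degenerate ties, any fixed simulation share $\eta\in(0,1)$ yields the exponent $(1-\eta)I/c_1$ on every instance, whatever the run cost or the output tails. If step functions approximate the outputs at some polynomial rate, slightly more than order $T/\log T$ runs yield exactly $I/c_1$. For continuous inputs this threshold is sharp. The key is a two-round Monte Carlo method whose error probability is superexponentially small for every fixed integrable function.

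## 1 INTRODUCTION

A simulation study can select the wrong system because it made too few runs, or because its input distribution was fitted to too few observations. Wu and Zhou (2017) put the two remedies on a common budget $T$, charging $c_1$ per observation and $c_2$ per run. From a normal approximation they derived the OCBAIU procedure, whose target allocation gives each activity a constant share of $T$. They closed by asking whether the probability of false selection (PFS) decays exponentially under input uncertainty, and how a multi-stage procedure could make it decay quickly.

Later work has refined this tradeoff. Wu and Zhou (2019) give a finite-sample PFS bound for OCBAIU. Wang and Zhou (2025) develop a multi-stage procedure based on asymptotic normality. Song and Kim (2025) express the convergence rate of a posterior criterion through Kullback–Leibler (KL) divergences and optimize it for a finite parameter set. Their solution also gives simulation a positive share. These results do not identify the best PFS exponent that an adaptive procedure can attain.

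For independent replications there are obstacles even without input uncertainty. With three or more systems, no adaptive procedure matches the static optimal rate of Glynn and Juneja (2004) on all instances (Goldberger 2026, building on Degenne 2023). With heavy tails and no known moment bound, consistency rules out exponential decay altogether (Kagrecha et al. 2022, building on Glynn and Juneja 2015).

The model of Wu and Zhou (2017) contains a way around these obstacles. Its output is a function $h_i(\xi)$ of the input $\xi$, and the OCBAIU pilot already supplies inputs to the simulator from outside, by feeding it real data. We allow a procedure to choose the input of every run, and obtain the following results.

1. With $2n$ evaluations in two rounds, every nonnegative integrable function can be recovered to any fixed $L^1$ accuracy, with failure probability eventually below $e^{-Cn}$ for every $C$ (Theorem 1). Signed functions need twice as many evaluations.
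2. For exponential families on a compact polytope, the optimal PFS exponent on nondegenerate instances is determined by the data alone. One procedure comes within any prescribed fraction of it on all these instances, so further stages can gain at most that fraction (Theorem 2). A nonparametric version holds for outputs with all exponential moments (Theorem 3).
3. For continuous inputs the conditions are sharp. Procedures that only draw replications or use preplanned inputs cannot guarantee exponential decay (Theorem 4). Exact optimality on all polynomially approximable outputs needs more than order $T/\log T$ runs (Theorem 5). Exact optimality on all integrable outputs is impossible (Theorem 6).

Choosing simulation inputs is an old idea. Wang and Zhou (2022) allocate runs among finitely many input components, and a deterministic grid handles any bounded Riemann integrable output. The difficulty is to assume nothing beyond integrability. Among the closest results, Drew and Homem-de-Mello (2005) prove large deviations bounds for Latin hypercube sampling. Kontoyiannis and Meyn (2008) obtain exponential bounds for heavy-tailed outputs, given a dominating function with known mean. Kunsch and Rudolf (2019) find optimal confidence bounds on Sobolev and $L^p$ balls. We know of no earlier method that is even exponentially reliable for every integrable function.

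Our method combines stratification (Haber 1966), sampling guided by a pilot histogram (Lepage 1978), and hit-or-miss scoring. The new step is to weight the histogram by the area accumulated from below, and to use the second round to decide where to cut it off.

## 2 PROBLEM FORMULATION

### 2.1 A Joint Budget with Chosen Inputs

There are $K\ge2$ systems with unknown Borel output functions $h_i:\mathbb R^m\to\mathbb R$. The input data are i.i.d. from $F_{\theta^c}$, where $\theta^c\in\Theta$ is unknown. We call $(\theta^c,h)$ an *instance* and write $H_i(\theta)=\int h_i\,dF_\theta$. The following assumption is in force except in Section 3.3.

**Assumption 1**

(1) $F_\theta$ has density $\exp\{\theta^\top\tau(\xi)-\Lambda(\theta)\}$ with respect to a fixed measure. The set $\Theta$ is a compact convex polytope in the interior of $\{\Lambda<\infty\}$.

(2) $\int|h_i|\,dF_\theta<\infty$ for all $i$ and all $\theta\in\Theta$.

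At each step a *procedure* either buys an observation at cost $c_1$, or chooses $(i,x)$ and observes $h_i(x)$ at cost $c_2$. Its choices may be randomized and may depend measurably on the history and on the integer budget $T$. After $N$ observations and $R$ runs, with $c_1N+c_2R\le T$, it selects a system $\hat b$. Other computation is free. Note that all the randomness of a run is part of its input.

A procedure is *consistent* if, on every instance, $\hat b$ maximizes $H_i(\theta^c)$ with probability tending to one. Whenever we discuss exponents, the instance has a unique best system $b$. We put $\mathrm{PFS}_T=\mathbb P\{\hat b\ne b\}$ and

$$r_-=\liminf_{T\to\infty}-\frac1T\log\mathrm{PFS}_T,\qquad r_+=\limsup_{T\to\infty}-\frac1T\log\mathrm{PFS}_T .$$

Let $\mu$ be the equal mixture of the laws $F_v$ over the vertices $v$ of $\Theta$. A linear function on $\Theta$ is largest at a vertex, and $\Lambda$ is bounded on $\Theta$. Hence there is a constant $\kappa\ge1$ with

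$$\rho_\theta:=dF_\theta/d\mu\le\kappa\qquad\text{for all }\theta\in\Theta. \tag{1}$$

Fix a Borel map $\psi:[0,1)\to\mathbb R^m$ that turns a uniform variable into a draw from $\mu$. If $\mu$ has no atoms, $\psi$ can be taken one-to-one (Kechris 1995, Theorem 17.41), and we do so. Then $f_i:=h_i\circ\psi$ is integrable and

$$H_i(\theta)=\int_0^1f_i(u)\,\rho_\theta(\psi(u))\,du. \tag{2}$$

Each $H_i$ is continuous by dominated convergence.

For integrable $f$, let $e_k(f)$ be its $L^1$ distance to the step functions with at most $k$ intervals of constancy. We always have $e_k(f)\to0$. Call $f$ *regular* if $e_k(f)=O(k^{-\alpha})$ for some $\alpha>0$, and call an instance regular if all its $f_i$ are. Examples are Hölder functions, functions of bounded variation, and piecewise monotone functions in $L^p$ with $p>1$.

### 2.2 The Benchmark Exponent

Let $\Delta(\theta)=H_b(\theta)-\max_{i\ne b}H_i(\theta)$. The set $\{\Delta<0\}$ is the *perturbation zone* of Wu and Zhou (2017). Define

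$$\mathrm{KL}(\theta):=\mathrm{KL}(F_\theta\,\|\,F_{\theta^c})=(\theta-\theta^c)^\top\nabla\Lambda(\theta)-\Lambda(\theta)+\Lambda(\theta^c),$$

and, with $\inf\emptyset=\infty$,

$$J(z)=\inf\{\mathrm{KL}(\theta):\Delta(\theta)\le z\},\qquad I_0=J(0),\qquad I=\inf\{\mathrm{KL}(\theta):\Delta(\theta)<0\}.$$

Compactness and continuity give $0<I_0\le I$, and $J(z)\to I_0$ as $z\downarrow0$.

An instance is *nondegenerate* if $I_0=I$. This holds whenever every zero of $\Delta$ is a limit of points in the perturbation zone. Degeneracy is exceptional, because $I=J(0-)$ and $J$ is monotone: adding a positive constant to $h_b$ gives a nondegenerate instance for all but countably many constants.

We need two standard facts about the data.

**Lemma 1** (i) Fix $h$ and a procedure. For every $\theta\in\Theta$ and every event $E$ determined by the procedure's history,

$$\mathbb E_\theta[N]\,\mathrm{KL}(\theta)\ge\mathbb P_\theta(E)\log\frac1{\mathbb P_{\theta^c}(E)}-\log2 .$$

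(ii) Let $\hat\theta_N$ maximize the likelihood of $N$ observations over $\Theta$. For every $a\ge0$,

$$\limsup_{N\to\infty}\frac1N\log\mathbb P_{\theta^c}\{\mathrm{KL}(\hat\theta_N)\ge a\}\le-a .$$

*Proof.* (i) With $h$ fixed, each output is a function of earlier data and of the procedure's random numbers. Only the data therefore enter the likelihood ratio. By Wald's identity, the KL divergence between the two laws of the history is $\mathbb E_\theta[N]\,\mathrm{KL}(\theta)$. Now apply the data processing inequality to $\mathbf 1_E$, as in Kaufmann et al. (2016, Lemma 1).

(ii) The argument is classical (see Kester and Kallenberg 1986). Let $\bar\tau$ be the sample mean of $\tau(\xi)$, and put

$$G(x)=\max_{\theta\in\Theta}\{(\theta-\theta^c)^\top x-\Lambda(\theta)+\Lambda(\theta^c)\}.$$

First-order optimality gives $(\hat\theta_N-\theta^c)^\top(\bar\tau-\nabla\Lambda(\hat\theta_N))\ge0$, so $G(\bar\tau)\ge\mathrm{KL}(\hat\theta_N)$. The function $G$ is continuous and is at most the Cramér rate function of $\tau(\xi)$. Apply Cramér's upper bound to the closed set $\{G\ge a\}$ (Dembo and Zeitouni 1998, Corollary 6.1.6). □

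## 3 ALGORITHM

### 3.1 Superexponential Accuracy for Every Integrable Function

We first consider one integrable function $f:[0,1)\to[0,\infty)$. Write $x\wedge y=\min(x,y)$ and $\Phi(a)=a/(1+a)$.

---

**Algorithm 1** Survey and Check

**Input:** an integer $q\ge1$. Set $n=q^2$.

1. **Survey.** For $j=1,\dots,n$, independently draw $U_j$ uniformly from the stratum $[(j-1)/n,\,j/n)$. Let $g$ equal $f(U_j)$ on that stratum.
2. Put $a(y)=\int_0^1(g\wedge y)\,du$. On the strip $[0,1)\times[0,\infty)$, define the measure
$$\pi(du,dy)=\Phi'(a(y))\,\mathbf 1\{y<g(u)\}\,du\,dy .$$
Let $w$ be its total mass. If $w=0$, set $S=0$ and go to the output.
3. Cut the strip horizontally into $q$ bands of equal $\pi$-mass. Cut each band vertically into $q$ rectangles of equal $\pi$-mass.
4. **Check.** In each rectangle $j$, independently draw $(V_j,Y_j)$ from the normalized restriction of $\pi$. Set
$$S=\frac wn\sum_{j=1}^n\mathbf 1\{Y_j<f(V_j)\}.$$

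**Output:** $\hat f=g\wedge\hat y$, where $\hat y$ is the smallest solution of $\Phi(a(\hat y))=S$.

---

The algorithm makes at most $2n$ evaluations. For almost every $y$, the derivative $a'(y)$ is the length of $\{g>y\}$. Therefore

$$\pi\big([0,1)\times[0,y)\big)=\Phi(a(y)). \tag{3}$$

In particular $w=\Phi(\int g)<1$, and $\hat y$ exists because $0\le S\le w$. The resulting estimate of $\int f$ is simply $S/(1-S)$.

**Theorem 1** Let $f\ge0$ be integrable and let $0<\varepsilon\le1$. Put $M=\|f\|_1$ and $\delta=\varepsilon/[13(2+M)^2]$. Take any $L\ge1$ with $\int(f-L)^+\le\delta$. If $k:=\lfloor\delta q/(2L)\rfloor\ge1$, then

$$\mathbb P\{\|\hat f-f\|_1>\varepsilon\}\le2\left(\frac{3e_k(f)}{\delta}\right)^{n\delta/L}. \tag{4}$$

Consequently,

$$\lim_{q\to\infty}\frac1n\log\mathbb P\{\|\hat f-f\|_1>\varepsilon\}=-\infty .$$

If $f$ is regular, the probability is at most $e^{-cn\log n}$ for some $c=c(f,\varepsilon)>0$ and all large $n$.

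*Proof.* We use Chernoff's bound in the following form. If independent variables with values in $[0,1]$ have total mean at most $\nu<t$, then their sum reaches $t$ with probability at most $(3\nu/t)^t$.

We may assume $3e_k(f)<\delta$, since otherwise (4) is trivial. Choose a step function $s\ge0$ with at most $k$ pieces such that $\beta:=\|f-s\|_1<\delta/3$. Write $G_f=\{(u,y):0\le y<f(u)\}$, and define $G_s$ likewise. Note that $\pi$ has density at most one.

*Step 1: the survey is accurate below height $L$.* The variables $W_j=|f(U_j)\wedge L-s(U_j)\wedge L|/L$ are independent, lie in $[0,1]$, and have total mean at most $n\beta/L$. So $\sum_jW_j<n\delta/L$ outside an event of probability at most $(3\beta/\delta)^{n\delta/L}$.

At most $k$ strata contain a jump of $s$. Each of them contributes at most $L/n$ to $\|g\wedge L-s\wedge L\|_1$, and every other stratum $j$ contributes $LW_j/n$. Outside the exceptional event, therefore,

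$$\|g\wedge L-f\wedge L\|_1\le\delta+kL/n+\beta\le3\delta. \tag{5}$$

*Step 2: the survey above height $L$ hardly affects $\pi(G_f)$.* By (3),

$$\pi(G_f)-\Phi(a(L))=\pi\{L\le y<f(u)\}-\pi\{f(u)\le y<L\}.$$

The first term on the right is at most $\int(f-L)^+\le\delta$. The second is at most $\int(g\wedge L-f\wedge L)^+$. Thus (5) implies

$$|\pi(G_f)-\Phi(a(L))|\le3\delta. \tag{6}$$

*Step 3: the check estimates $\pi(G_f)$, whatever the survey.* Condition on the survey, and suppose $w>0$. Let $S'$ be the value of $S$ computed from the same points $(V_j,Y_j)$ with $s$ in place of $f$.

Inside the strip, the boundary of $G_s$ lies on at most $k$ horizontal and $k$ vertical lines. A horizontal line meets the interior of at most one band. A vertical line meets the interior of at most one rectangle per band. So all but $2kq$ rectangles lie inside or outside $G_s$, up to null sets. Each rectangle has mass $w/n$, and hence almost surely

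$$|S'-\pi(G_s)|\le2kq/n\le\delta .$$

Next, let $Z_j$ equal $w$ if $(V_j,Y_j)$ lies in the symmetric difference $G_f\triangle G_s$, and zero otherwise. These variables are independent, with total mean $n\,\pi(G_f\triangle G_s)\le n\beta$. Thus $|S-S'|\le n^{-1}\sum_jZ_j<\delta$ outside an event of probability at most $(3\beta/\delta)^{n\delta}$. Since also $|\pi(G_s)-\pi(G_f)|\le\beta$, we obtain

$$|S-\pi(G_f)|\le3\delta. \tag{7}$$

If $w=0$, then (7) is trivial.

*Step 4: inversion.* Suppose (5) and (7) hold. With (6), they give $|S-\Phi(a(L))|\le6\delta$. By (5) we have $a(L)\le M+1$, so $1-\Phi(a(L))\ge1/(2+M)$. Our choice of $\delta$ then gives $1-S\ge1/[2(2+M)]$. It follows that

$$|a(\hat y)-a(L)|=\frac{|S-\Phi(a(L))|}{(1-S)\,(1-\Phi(a(L)))}\le12\delta(2+M)^2 .$$

One of the functions $g\wedge\hat y$ and $g\wedge L$ dominates the other, so the left side is their $L^1$ distance. Hence

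$$\|\hat f-f\|_1\le12\delta(2+M)^2+3\delta+\delta\le\varepsilon .$$

Adding the two exceptional probabilities and letting $\beta\downarrow e_k(f)$ proves (4). The remaining claims follow because $\delta$ and $L$ are fixed while $k$ has order $\sqrt n$. □

The algorithm uses none of $\varepsilon$, $M$, $L$ or $e_k(f)$. To see why it works, note that one enormous output can ruin the average of $g$, and that this need not be exponentially unlikely. Such an accident, however, affects only the upper part of the histogram. By (3), no spurious peak can draw sampling effort away from the area below it. The peak is then checked at many fresh inputs, and almost all of these checks fail.

### 3.2 The Optimal Exponent

Theorem 1 recovers the output function itself. Through (2), it therefore gives the performance under all input parameters at once.

---

**Algorithm 2** Selection with chosen inputs

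**Input:** a budget $T$ and a run allowance $R_T$.

1. Set $q=\lfloor\sqrt{R_T/(4K)}\rfloor$. For each $i$, apply Algorithm 1 to the positive and negative parts of $f_i$. Let $\hat f_i$ be the difference of the two outputs.
2. Define $\hat H_i(\theta)$ by (2), with $\hat f_i$ in place of $f_i$.
3. Buy $N=\lfloor(T-c_2R_T)/c_1\rfloor$ observations and compute $\hat\theta_N$.

**Output:** $\hat b\in\arg\max_i\hat H_i(\hat\theta_N)$. If $q<1$ or $N<1$, skip these steps and select arbitrarily.

---

**Theorem 2** Let Assumption 1 hold.

(i) Every consistent procedure has $r_+\le I/c_1$ on every instance.

(ii) If $c_2R_T/T\to\eta\in(0,1)$, then Algorithm 2 is consistent and has $r_-\ge(1-\eta)I_0/c_1$ on every instance.

(iii) If $R_T/T\to0$ and $R_T(\log T)/T\to\infty$, then Algorithm 2 is consistent and has $r_-\ge I_0/c_1$ on every regular instance. In particular, on every regular nondegenerate instance,

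$$\lim_{T\to\infty}-\frac1T\log\mathrm{PFS}_T=\frac1{c_1}\,\inf_{\theta:\,\Delta(\theta)<0}\mathrm{KL}(F_\theta\,\|\,F_{\theta^c}). \tag{8}$$

*Proof.* (i) If $\Delta(\theta)<0$, consistency gives $\mathbb P_\theta\{\hat b\ne b\}\to1$. Apply Lemma 1(i) to this event and use $N\le T/c_1$. This yields $r_+\le\mathrm{KL}(\theta)/c_1$. Take the infimum over $\theta$.

(ii) and (iii). Fix $\varepsilon\in(0,1]$. Let $E_T$ be the event that at least one of the $2K$ calls to Algorithm 1 has $L^1$ error above $\varepsilon$. In case (ii), $n=q^2$ has order $T$. In case (iii), $n\log n/T\to\infty$. On the instances specified in each case, Theorem 1 therefore gives $T^{-1}\log\mathbb P(E_T)\to-\infty$.

Outside $E_T$, (1) implies $\sup_{i,\theta}|\hat H_i(\theta)-H_i(\theta)|\le2\kappa\varepsilon$. A false selection then forces $\Delta(\hat\theta_N)\le4\kappa\varepsilon$. Hence

$$\mathrm{PFS}_T\le\mathbb P\{\Delta(\hat\theta_N)\le4\kappa\varepsilon\}+\mathbb P(E_T). \tag{9}$$

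By Lemma 1(ii), $r_-\ge(1-\eta)J(4\kappa\varepsilon)/c_1$, where $\eta=0$ in case (iii). Now let $\varepsilon\downarrow0$.

Finally, on any instance, $\mathbb P(E_T)\to0$ for each $\varepsilon$ because $n\to\infty$. Lemma 1(ii) and compactness give $H_i(\hat\theta_N)\to H_i(\theta^c)$ in probability. This proves consistency, and (8) follows from (i). □

The exponent (8) involves neither $c_2$ nor the output variances. It is the exponent of an analyst who knows every $H_i(\cdot)$ exactly, spends the whole budget on data, and plugs in $\hat\theta_N$. Algorithm 2 needs no communication between its simulation and data stages, so they can run in parallel. When $\Theta$ is a single point there is no input uncertainty, and part (ii) gives a superexponentially small PFS for all integrable outputs.

The proof also applies if a run consumes a fixed number of draws from $F_\theta$ and finitely many auxiliary uniforms, all of which the user can set. Their joint law is again an exponential family. We define $\mu$ from that family, while $\mathrm{KL}$ still refers to one observation.

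### 3.3 Nonparametric Input Distributions

A similar conclusion holds without a parametric model if the output tails are light. In this subsection an instance is a pair $(F^c,h)$, where $F^c$ is any distribution on $\mathbb R^m$ and $\int e^{\lambda|h_i|}dF^c<\infty$ for all $i$ and $\lambda$. Consistency refers to this class.

We use systematic sampling from a sorted list (Madow and Madow 1944). Fix a one-to-one Borel map $\chi:\mathbb R^m\to\mathbb R$ and a block length $B$. The *thinning procedure* sets $n=\lfloor T/(Bc_1+Kc_2)\rfloor$, buys $N=Bn$ observations, and sorts them by $\chi$. It runs all systems on every $B$th observation and selects the largest average.

**Theorem 3** Suppose $F^c\{h_i>h_b\}>0$ for each $i\ne b$, and let

$$I_{\rm np}=\min_{i\ne b}\ \sup_{\lambda\ge0}\Big\{-\log\int e^{-\lambda(h_b-h_i)}dF^c\Big\}.$$

Every consistent procedure has $r_+\le I_{\rm np}/c_1$. The thinning procedure is consistent and has $r_-\ge I_{\rm np}/(c_1+Kc_2/B)$.

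*Proof.* Let $d$ be the difference of two output functions. Let $\bar d$ and $\tilde d$ be its averages over all observations and over the retained ones.

For any $\lambda>0$ there is a step function $s$ on $\mathbb R$, with finitely many pieces, such that $\mathbb Ee^{\lambda|d-s\circ\chi|}\le2$. To find it, first choose a truncation $d_L$ of $d$ with $\mathbb Ee^{2\lambda|d-d_L|}\le2$. Step functions of $\chi$ are dense in $L^1(F^c)$, so there is an $s$ with $|s|\le L$ and $\mathbb Ee^{2\lambda|d_L-s\circ\chi|}\le2$. Then apply the Cauchy–Schwarz inequality.

The oscillations of $s$ over the sorted blocks sum to at most its total variation $\mathrm{TV}(s)$. Therefore

$$|\tilde d-\bar d|\le\frac{B+1}{N}\sum_{j=1}^N|d-s\circ\chi|(\xi_j)+\frac{\mathrm{TV}(s)}n .$$

For $\varepsilon>0$ and large $N$, Markov's inequality gives $\mathbb P\{|\tilde d-\bar d|>2\varepsilon\}\le2^Ne^{-\lambda\varepsilon N/(B+1)}$. Since $\lambda$ is arbitrary, this probability is superexponentially small. Consistency follows from the law of large numbers.

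Now take $d=h_b-h_i$ and $\varphi(\lambda)=\log\mathbb Ee^{-\lambda d}$. Since $\mathbb Ed>0$ and $\mathbb P\{d<0\}>0$, the strictly convex function $\varphi$ has a minimizer $\lambda_i>0$. We have

$$\mathbb P\{\bar d\le2\varepsilon\}\le\exp\{N(2\varepsilon\lambda_i+\varphi(\lambda_i))\}.$$

Summing over $i\neq b$ and letting $\varepsilon\downarrow0$ proves the bound on $r_-$.

For $\lambda>\lambda_i$, the law $dQ=e^{-\lambda d-\varphi(\lambda)}dF^c$ defines an instance in which $i$ beats $b$. Its divergence from $F^c$ is $\lambda\varphi'(\lambda)-\varphi(\lambda)$, which tends to $-\varphi(\lambda_i)$ as $\lambda\downarrow\lambda_i$. The change of measure in Lemma 1(i) applies to $Q$ and gives the bound on $r_+$. □

## 4 LOWER BOUNDS

Throughout this section Assumption 1 holds and the input distributions have no atoms. We repeatedly use a coupling fact. Suppose two instances have the same parameter, and their outputs agree outside a set $D$. Then any event on which no run has its input in $D$ has the same probability under both.

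The next lemma lets one instance imitate another on a small set. Averaging over a random instance in this way goes back to Bakhvalov (see Kunsch and Rudolf 2019).

**Lemma 2** Fix a procedure, a budget, an instance, and a set $D$ with $\mu(D)>0$. Let $E$ be an event of probability at least $1/2$ on which at most $r$ distinct run inputs lie in $D$. Let $\gamma\in(0,1)$, and partition $D$ into $\ell\ge3(r\log(1/\gamma)+2)/\gamma$ cells of equal $\mu$-measure. Then some union $A$ of cells satisfies

$$\mu(A)\le2\gamma\mu(D),\qquad\mathbb P\{E\text{ holds and no run input lies in }D\setminus A\}\ge\gamma^r/4 .$$

*Proof.* Put each cell into $A$ with probability $\gamma$, independently of everything else. With probability at least $\gamma^r/2$, the event $E$ holds and all visited cells are in $A$. By Chernoff's bound, more than $2\gamma\ell$ cells are chosen with probability at most $e^{-\gamma\ell/3}\le\gamma^r/4$. Subtract, and fix a value of $A$ that does at least as well as the average. □

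### 4.1 Inputs Must Respond to Outputs

Call a procedure *unfocused* at $\theta^c$ if there are a constant $C$ and measures $\nu_T$ of total mass at most $CT$ with the following property. For every $h$ and every Borel set $D$, the expected number of distinct run inputs in $D$ is at most $\nu_T(D)$.

This holds if each input is drawn from some $F_\theta$, even when $\theta\in\Theta$ is chosen from the entire history: take $\nu_T=\kappa T\mu/c_2$. It also holds if the inputs come from a list of $O(T)$ points whose law does not depend on $h$, and it holds for combinations of the two schemes. The class thus includes OCBAIU and its multi-stage plug-in extensions, with estimates restricted to $\Theta$. It also includes preplanned stratified, quasi-Monte Carlo and importance sampling designs.

**Theorem 4** If a consistent procedure is unfocused at $\theta^c$, then it has $r_-=0$ on some instance $(\theta^c,h)$ in which all output moments are finite and $I_0=\infty$.

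*Proof.* Let $h_2\equiv1$, and let $h_i\equiv0$ for $i>2$. We construct $h_1=\sum_jL_j\mathbf 1_{A_j}$ inductively and write $\phi_j$ for the $j$th partial sum. We also maintain a set $D_j$ of positive measure that is disjoint from $A_1,\dots,A_j$. Start with $\phi_0=0$ and $D_0=\{\rho_{\theta^c}\ge1\}$.

At step $j$, split $D_{j-1}$ into $m_j\ge2$ sets of equal measure. Put $L_j=2m_j/\mu(D_{j-1})$ and $\gamma_j=e^{-\sqrt{L_j}}$. Choose $m_j$ so large that

$$4C\sqrt{L_j}/m_j\le1/j,\qquad4\kappa L_j^{\,j}\gamma_j\le2^{-j-1}. \tag{10}$$

One of these sets, say $B$, has $\nu_T(B)\le CT/m_j$ for infinitely many $T$.

If system 1 had output $\phi_{j-1}+L_j\mathbf 1_B$, its mean under $\theta^c$ would be at least 2, so it would be best. Choose $T_j\ge j$ among the budgets just found so that it would be selected with probability at least $3/4$. By Markov's inequality, with probability at least $1/2$ it is selected while at most $4CT_j/m_j$ distinct inputs lie in $B$.

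Lemma 2 and the coupling fact now give a set $A_j\subset B$ with $\mu(A_j)\le4\gamma_j/L_j$ and the following property. When system 1 has output $\phi_j$, it is selected at budget $T_j$ with probability at least

$$\tfrac14\gamma_j^{4CT_j/m_j}\ \ge\ \tfrac14e^{-T_j/j}=:p_j .$$

To finish the step, split $D_{j-1}\setminus B$ into many sets of equal measure, and let $D_j$ be one with $\nu_{T_j}(D_j)\le p_j/2$.

By (1) and (10), $H_1(\theta)\le4\kappa\sum_j\gamma_j\le1/2$ for all $\theta$. So system 2 is always uniquely best, and $I_0=\infty$. For every $p\ge1$, (10) also gives $\int h_1^p\,d\mu\le4\sum_jL_j^{p-1}\gamma_j<\infty$. Finally, $h_1=\phi_j$ outside $D_j$, so

$$\mathrm{PFS}_{T_j}\ge p_j-\nu_{T_j}(D_j)\ge\tfrac18e^{-T_j/j}.$$

Hence $r_-=0$. □

Under moment assumptions alone, the question of exponential decay therefore has a negative answer for procedures based on replications. On the very instance constructed above, Algorithm 2 with a fixed share has a superexponentially small PFS.

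### 4.2 How Many Runs Are Needed

**Theorem 5** Suppose a consistent procedure never makes more than $R_T$ runs, where $\liminf_TR_T(\log T)/T<\infty$. For every $\varepsilon>0$ there is a regular instance with outputs in $[0,2]$ and $I_0=\infty$ on which $r_-\le\varepsilon$.

*Proof.* Choose $C>0$ such that $R_T\le CT/\log T$ for infinitely many $T$, and put $\alpha=\min(1,\varepsilon/C)$. Fix $\theta^c$, and start from the instance with $h_2\equiv1$ and all other outputs zero.

Among these budgets, choose $T_1<T_2<\cdots$ with $T_1^\alpha\ge16\kappa$ and $T_{j+1}^\alpha\ge2T_j^\alpha$. Take them so large that $T_j^3\ge3(\alpha CT_j+2)T_j^\alpha$ and that system 2 is selected with probability at least $1/2$.

Apply Lemma 2 with $D=\psi([0,1))$, $r=CT_j/\log T_j$ and $\gamma=T_j^{-\alpha}$. As cells, use the images under $\psi$ of $T_j^3$ equal intervals. Call the resulting set $A_j$, and let $A=\bigcup_jA_j$. Then $\mu(A)\le4T_1^{-\alpha}\le1/(4\kappa)$.

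Now replace $h_1$ by $2\cdot\mathbf 1_{D\setminus A}$. We have $H_1(\theta)\ge3/2$ for all $\theta$, so system 1 is always uniquely best. The coupling fact gives $\mathrm{PFS}_{T_j}\ge e^{-\alpha CT_j}/4$, and hence $r_-\le\varepsilon$.

It remains to check regularity. Omitting $A_{j+1},A_{j+2},\dots$ from $A$ changes $f_1$ by at most $8T_{j+1}^{-\alpha}$ in $L^1$. It leaves a step function with at most $\sum_{l\le j}T_l^3\le2T_j^3$ pieces. For $2T_j^3\le k<2T_{j+1}^3$, it follows that $e_k(f_1)\le8(k/2)^{-\alpha/3}$. □

Theorems 2(iii) and 5 together give a sharp threshold. A run allowance $R_T=o(T)$ permits a consistent procedure to attain (8) on all regular nondegenerate instances if and only if $R_T(\log T)/T\to\infty$.

Our last result shows that, without regularity, the factor $1-\eta$ cannot be removed, even by a fully sequential split of the budget.

**Theorem 6** Suppose a consistent procedure has $r_-\ge I/c_1$ on one instance $(\theta^c,h)$ with $I<\infty$. Then it has $r_-=0$ on some instance $(\theta^*,\tilde h)$ with $\tilde h-h$ bounded.

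*Proof.* Choose $\theta_j$ with $\Delta(\theta_j)<0$ and $I/\mathrm{KL}(\theta_j)>1-j^{-2}$. By compactness we may assume $\theta_j\to\theta^*$. Lemma 1(i) and consistency give

$$\liminf_{T\to\infty}c_1\mathbb E_{\theta_j}[N]/T\ge I/\mathrm{KL}(\theta_j)>1-j^{-2}.$$

Hence there is a budget $T_j\ge j$ at which $\mathbb E_{\theta_j}[R]\le T_j/(c_2j^2)$ and $\mathbb P_{\theta_j}\{\hat b\ne b\}\ge3/4$. Put $r_j=4T_j/(c_2j^2)$. The event $\{\hat b\ne b,\ R\le r_j\}$ then has probability at least $1/2$ under $(\theta_j,h)$.

Apply Lemma 2 with $D=\mathbb R^m$ and $\gamma_j=2^{-j-2}/\kappa$ to obtain $A_j$. The union $A=\bigcup_jA_j$ has $F_{\theta^*}(A)\le1/2$. Define $\tilde h$ by adding $2|\Delta(\theta^*)|+2$ to $h_b$ outside $A$. Then $b$ is uniquely best in $(\theta^*,\tilde h)$. By the coupling fact, at budget $T_j$,

$$\mathbb P_{\theta_j,\tilde h}\{\hat b\ne b\}\ge\gamma_j^{r_j}/4=e^{-o(T_j)}.$$

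The selection depends on at most $N_j=\lfloor T_j/c_1\rfloor$ observations. The Cauchy–Schwarz inequality, applied with their likelihood ratio, gives

$$\mathbb P_{\theta_j,\tilde h}\{\hat b\ne b\}^2\le\mathbb P_{\theta^*,\tilde h}\{\hat b\ne b\}\,\exp\big\{N_j[\Lambda(2\theta_j-\theta^*)-2\Lambda(\theta_j)+\Lambda(\theta^*)]\big\}.$$

The term in square brackets tends to zero. So $\mathrm{PFS}_{T_j}\ge e^{-o(T_j)}$ on $(\theta^*,\tilde h)$. □

## 5 AN EXAMPLE

The test problem of Wu and Zhou (2017) can be treated analytically. It has $h_i(\xi)=-(i-\xi)^2$ for $i=-3,\dots,6$, and $\xi$ is exponential with rate $\theta^c=1/2$. Take $\Theta=[0.1,2]$, and let $\psi$ be the quantile function of $\mu$.

Each $f_i$ is square integrable and has at most two monotone pieces. Truncating it at level $L$ and then using $k$ steps gives an $L^1$ error of $O(1/L+L/k)$. Taking $L=\sqrt k$ shows that the instance is regular.

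System $i=2$ is best exactly when $1/\theta\in[3/2,5/2]$. Moreover $\mathrm{KL}(\theta)=x-1-\log x$, where $x=\theta^c/\theta$. Comparing the endpoints $x=3/4$ and $x=5/4$ gives

$$I=I_0=\tfrac14-\log\tfrac54\approx0.0269 .$$

With $R_T=\lfloor T/\sqrt{\log T}\rfloor$, Algorithm 2 therefore has $\mathrm{PFS}_T=\exp\{-(I/c_1+o(1))T\}$ for every value of $c_2$.

For comparison, consider any static allocation that simulates every system and selects by the sample means of independent replications under $\hat\theta_N$. By Markov's inequality, there is a constant $C$ such that system 1 has sample mean at least $-C$ with probability at least $1/2$, given $\hat\theta_N$. A single input above $2+\sqrt{CT/c_2}$ pushes the sample mean of system 2 below $-C$. Hence

$$\mathrm{PFS}_T\ge\tfrac12\exp\big\{-4-2\sqrt{CT/c_2}\big\}.$$

No such allocation achieves exponential decay on this problem.

## 6 CONCLUSION AND FUTURE WORK

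When the input of each run can be chosen, simulation error can be made superexponentially unlikely under integrability alone. For the input models studied here, the best error exponent is then set by the data and their price. On regular instances with continuous inputs, the simulation effort needed to reach it has its threshold at $T/\log T$.

These are large-budget statements for each fixed instance, and we have not tested the algorithms numerically. The bound (4) becomes useful only once step functions approximate the outputs well, which may take a very large budget in high dimensions. The results also do not cover simulators with randomness that the user cannot set.

Two questions remain. One is to find a procedure that behaves like OCBAIU at moderate budgets and still attains (8). The other is to divide the data budget among separately priced input sources. Inequality (9) holds for any estimator with values in $\Theta$, so that problem can be studied with the response functions known to any fixed accuracy.
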